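# How many rate shifts can a phylogenetic birth-death model have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Freely varying speciation and extinction rates cannot be recovered from a timetree of living species (Louca and Pennell, 2020). Legried and Terhorst (2022b) proved that piecewise polynomial rates are identifiable for any finite number of pieces. We ask what additional pieces cost, and whether their number has to be finite.

We show that identifiability survives infinitely many rate shifts if their sizes are summable, but not if they are only $p$-summable for some $p>1$. For a speciation rate with $K$ constant pieces, the minimax error from a tree with $N$ tips is $\min\{1,KN^{-1/3}\}$ up to logarithms. Our main result concerns infinitely many random shifts. If the log speciation rate is a symmetric $\alpha$-stable process, the tree has effective sample size $N^{(2-\alpha)/(2+\alpha)}$. Under smoothness conditions on the rest of the model, we prove this through matching upper and lower bounds for both speciation and extinction. The effective sample size is $N^{1/3}$ for the continuum limit of the horseshoe prior used in diversification studies. For the Gaussian prior's limit it does not grow with $N$.

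## 1 Introduction

The birth-death (BD) process with time-varying rates is a standard tool for reading the history of speciation and extinction from a dated phylogeny. In practice, time is divided into epochs and the rates may shift from one epoch to the next. Bayesian implementations often use many short epochs, tied together by a random walk prior with Gaussian or horseshoe steps (Magee et al., 2020).

Louca and Pennell (2020) showed that a timetree depends on the rates only through one function, the pulled speciation rate, which infinitely many smooth histories share. There have been several responses. Kopperud et al. (2023) gave numerical evidence that rapid rate changes are common to these congruent histories. Dieselhorst and Stadler (2026) restored identifiability using additional data on hidden births. Legried and Terhorst (2022a) restored it by requiring piecewise constant rates, with a tree size linear in the number of pieces. Legried and Terhorst (2022b) extended this to piecewise polynomials, and gave lower bounds of order $N^{-1/2}$ for testing between two specified models.

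The last identifiability theorem treats three pieces and three million pieces alike. Yet step functions with many pieces approximate the smooth histories that are not identifiable, so information must be lost along the way. To our knowledge, it has not been determined how quickly this happens, or whether anything remains when there are infinitely many shifts.

This paper answers both questions. We find the summability threshold for identifiability with infinitely many pieces. We show that, in the worst case, $N$ tips support about $N^{1/3}$ shifts. We then determine exact rates of estimation when the shifts follow a symmetric stable process. These rates interpolate between the parametric rate and complete inconsistency.

Several ideas come from statistics outside phylogenetics. Pein (2021) studies methods for separating a step function from a smooth trend. Our lower bound for $K$ pieces uses moment-matched priors, in the manner of Lepski et al. (1999). The closest precedent for our main result is due to Masuda (2015, Section 3.3.3; see also Brouste and Masuda, 2018; Kulyk and Masuda, 2026). If a symmetric stable process is observed exactly at spacing $h$ on a fixed interval, the median increment estimates its drift at the optimal rate $h^{1/\alpha-1/2}$. We borrow the use of medians. In our problem the process is hidden behind the node ages, and its drift is an unknown function that may depend on the process itself.

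## 2 Background

Time $t$ is age before the present, scaled so that the period of interest is $[0,1]$. A model consists of a speciation rate $\lambda$, a net diversification rate $r$, and a sampling probability $\rho\in(0,1]$. Both rates are bounded and measurable, $\lambda$ is bounded away from zero, and the extinction rate $\mu=\lambda-r$ is nonnegative. Throughout, $\rho$ is fixed and known. Put

$$R(t)=\int_0^t r,\qquad F(t)=1+\rho\int_0^t\lambda e^{R}.$$

The pulled speciation rate is $\lambda_p=F'/F$. Two models are *congruent* if they have the same $\lambda_p$, or equivalently the same $F$. A class is *identifiable* if congruent models in it have the same rates almost everywhere. All our arguments start from the identity

$$\log F'=\log\rho+\log\lambda+R. \tag{1}$$

The tree provides information about the left side, and the task is to split it into its terms.

We use the sampling scheme of Legried and Terhorst (2022b, Section 5.2.1), in which the origin is sent to the remote past. A tree with $N$ tips then provides $n=N-1$ independent node ages $H_1,\dots,H_n$ with

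$$\mathbf P(H_i>t)=1/F(t);$$

see also Lambert and Stadler (2013). Their density is $f=F'/F^2$. We assume nothing about the form of the rates beyond age 1, and take the data to be $D=(\min\{H_i,1\})_{i\le n}$.

We study three model classes. The first allows infinitely many pieces.

**Definition 1.** For $p\ge1$, let $\mathcal S_p$ consist of the uniformly convergent series

$$\sum_{j\ge0}P_j(t)\,\mathbf 1\{t\ge t_j\},\qquad \sum_j\|P_j\|_\infty^p<\infty,$$

where the knots $t_j\in[0,1)$ are distinct and the $P_j$ are polynomials of bounded degree.

Finite sums give the usual piecewise polynomials. In general the knots need not be ordered, and they may be dense.

For the other two classes, fix constants $\lambda_0,B,L>0$.

**Definition 2.** Let $\mathcal C_K$ be the class of models in which $\lambda$ is piecewise constant with at most $K$ pieces, $|\log(\lambda/\lambda_0)|\le B$, and $|r|\le L$.

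**Definition 3.** Fix $\alpha\in(0,2]$, $\beta>0$ and $\kappa\in[0,1]$. Let $X$ be a symmetric $\alpha$-stable Lévy process, with $\mathbf Ee^{iuX(t)}=e^{-t|\gamma u|^\alpha}$ for some $\gamma>0$. In the *stable shift model*, $X$ is conditioned on the event $A=\{\sup_{[0,1]}|X|\le B\}$, and

$$\lambda=\lambda_0e^{X},\qquad \mu=(1-\kappa)\lambda+g,\qquad r=\kappa\lambda-g.$$

The unknown deterministic function $g$ lies in the Hölder ball $\|g-g_0\|_{C^\beta}\le L$. Its center is a constant $g_0\ge L-(1-\kappa)\lambda_0e^{-B}$, which ensures $\mu\ge0$.

The event $A$ has positive probability for every $B>0$. The Hölder norm controls $\lceil\beta\rceil-1$ derivatives, the last with exponent $\beta-\lceil\beta\rceil+1$, so $\beta=1$ means Lipschitz. The choice $\kappa=0$ makes net diversification smooth, and $\kappa=1$ makes extinction smooth. For $\alpha<2$, the speciation rate shifts infinitely often in every interval. For $\alpha=2$, its logarithm is a conditioned Brownian motion.

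Write $\mathbf P_g$ for the joint law of $X$ and $D$. We call $\epsilon_n$ the *minimax rate* for a target $\vartheta=\vartheta(X,g)$ if some estimators $\hat\vartheta(D)$ satisfy

$$\lim_{C\to\infty}\limsup_{n}\sup_g\mathbf P_g(|\hat\vartheta-\vartheta|>C\epsilon_n)=0,$$

while for some $c>0$,

$$\liminf_n\inf_{\hat\vartheta}\sup_g\mathbf P_g(|\hat\vartheta-\vartheta|>c\epsilon_n)>0.$$

## 3 Results

We begin with unlimited data.

**Theorem 1** (Infinitely many pieces).

(a) The class of models with $\lambda,r\in\mathcal S_1$ is identifiable.

(b) There are two distinct congruent models whose rates belong to $\mathcal S_p$ for every $p>1$. In both, $r$ is constant and all the polynomials $P_j$ are constants.

Part (a) contains Theorem 1 of Legried and Terhorst (2022b). It also covers rates that are polynomial on no interval.

With a finite tree, the number of pieces matters. Let $\bar\mu=\int_0^1\mu$ be the average extinction rate.

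**Theorem 2** (The cost of $K$ pieces). Let $\mathcal R_{n,K}$ be either of the minimax risks

$$\inf_{\hat\lambda}\sup_{\mathcal C_K}\mathbf E\int_0^1|\hat\lambda-\lambda|,\qquad \inf_{\hat\mu}\sup_{\mathcal C_K}\mathbf E|\hat\mu-\bar\mu|.$$

There are constants $c,C>0$ such that, for all large $n$ and all $K\ge1$,

$$c\min\Big\{1,\frac{K}{n^{1/3}(\log n)^2}\Big\}\le\mathcal R_{n,K}\le C\min\Big\{1,\frac{K(\log n)^{1/3}}{n^{1/3}}\Big\}.$$

The upper bound is attained without knowledge of $K$. The lower bound holds even if $r$ is piecewise constant with at most two pieces.

Thus the required tree size is cubic in $K$, up to logarithms, and this is already so within the identifiable piecewise constant class. By comparison, a histogram estimates $\lambda_p$ consistently in $L^1$ whenever $K=o(n)$.

The lower bound uses many small shifts that together imitate a trend. When upward and downward shifts are equally likely, the shifts too small to detect largely cancel. Our main theorem measures how much information this leaves.

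**Theorem 3** (Effective sample size). In the stable shift model, suppose that $\beta\ge1/\alpha-1/2$, and that either $\kappa=0$ or $\alpha\ge2/3$. Put

$$n_*=n^{(2-\alpha)/(2+\alpha)}.$$

For every $t\in(0,1)$, the minimax rates are

$$n_*^{-1/2}\quad\text{for }\lambda(t),\qquad\qquad n_*^{-\beta/(2\beta+1)}\quad\text{for }\mu(t).$$

The lower bounds hold for all $\alpha,\beta,\kappa$.

These are the classical parametric and nonparametric rates for $n_*$ observations, with no logarithmic loss. For a Lipschitz extinction rate ($\kappa=\beta=1$), they are as follows.

| Log speciation rate | $n_*$ | Error in $\lambda(t)$ | Error in $\mu(t)$ |
|---|---|---|---|
| $\alpha=2/3$ | $n^{1/2}$ | $n^{-1/4}$ | $n^{-1/6}$ |
| Cauchy, $\alpha=1$ | $n^{1/3}$ | $n^{-1/6}$ | $n^{-1/9}$ |
| $\alpha=3/2$ | $n^{1/7}$ | $n^{-1/14}$ | $n^{-1/21}$ |
| Brownian, $\alpha=2$ | $1$ | $1$ | $1$ |

The estimator is explicit. It computes local slopes of $\log F'$ from the lineages-through-time curve, takes medians of a fixed number of neighboring slopes, and adds them up to estimate $R$. Equation (1) then gives $\lambda$.

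## 4 Discussion

The exponent in Theorem 3 has a simple interpretation. Over a period of length $h$, the log speciation rate typically moves by $h^{1/\alpha}$, and the tree measures $\log F'$ with error $(nh)^{-1/2}$. These balance at $h=n^{-\alpha/(2+\alpha)}$. Each of the $1/h$ periods then contains an unresolved change of size $h^{1/\alpha}$ with a random sign. Their sum has size $h^{1/\alpha-1/2}=n_*^{-1/2}$, and cannot be separated from diversification.

This bears on the choice of prior. On a fine grid, a suitably scaled Gaussian random walk approaches Brownian motion. Horseshoe steps have density tails of order $x^{-2}$, so the corresponding limit is the Cauchy process. Histories drawn from the first limit cannot be estimated consistently by any method. Histories drawn from the second can, although halving the error in $\lambda$ takes about 64 times as many tips. These are statements about the limiting histories. We have not analyzed the posterior on a fixed grid.

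Symmetry is a substantive assumption. By (1), a drift in $\log\lambda$ can be exchanged for a constant in $r$, so the tree cannot verify that the drift is zero. We also assume that the node ages and $\rho$ are known exactly. Conditioning on both the tip count and a finite origin gives a different experiment, which we do not treat.

Two mathematical gaps remain. Theorem 2 does not determine the logarithmic factor. Theorem 3 gives only lower bounds when $\beta<1/\alpha-1/2$, or when $\kappa>0$ and $\alpha<2/3$.

## 5 Proofs

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters. They do not depend on $n$, $K$ or $g$. We take $n$ large throughout. Norms are on $[0,1]$ unless indicated otherwise.

### 5.1 Infinitely many pieces

*Proof of Theorem 1(a).* For $v=\sum_jP_j\mathbf 1_{[t_j,1]}\in\mathcal S_1$, define the polynomial $v_t=\sum_{t_j\le t}P_j$, so that $v(t)=v_t(t)$. As a function of $t$, each coefficient of $v_t$ is a difference of two convergent series of nondecreasing step functions. By Fubini's theorem on termwise differentiation, its derivative is zero almost everywhere. Hence $v'(t)=v_t'(t)$ almost everywhere, where $v_t'$ denotes the derivative of the polynomial with $t$ held fixed.

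Take two congruent models. Let $a_t,b_t,q_t$ be the polynomials associated with $\lambda^{(1)}$, $\lambda^{(2)}$ and $r^{(1)}-r^{(2)}$, and put

$$W_t=a_t'b_t-a_tb_t'+a_tb_tq_t.$$

A function that vanishes almost everywhere has derivative zero wherever it is differentiable. Differentiating the difference of the two identities (1) therefore gives $W_t(t)=0$ almost everywhere.

The coefficients of $W_t$ also have derivative zero almost everywhere. So $t\mapsto W_t^{(k)}(t)$ has derivative $W_t^{(k+1)}(t)$ almost everywhere. By induction all these functions vanish almost everywhere, and $W_t$ is the zero polynomial for almost every $t$.

We finish with the degree argument of Legried and Terhorst (2022b, Proposition 1). The polynomials $a_t,b_t$ are nonzero. If $q_t\ne0$, then $a_tb_tq_t$ has larger degree than $a_t'b_t-a_tb_t'$, so $W_t\ne0$. Thus $r^{(1)}=r^{(2)}$ almost everywhere, and (1) gives $\lambda^{(1)}=\lambda^{(2)}$. ∎

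*Proof of Theorem 1(b).* For $m\ge1$, let $U_m$ start at zero and rise by $2^{-m}$ at each odd multiple of $2^{-m-1}$ in $(0,1)$. The knots of different $U_m$ are distinct, and $|U_m(t)-t|\le2^{-m-1}$. Define $x(t)=\sum_{m\ge1}(-1)^m(U_m(t)-t)$. Then

$$x=(U_2-U_1)+(U_4-U_3)+\cdots,$$
$$x-t=-U_1+(U_2-U_3)+(U_4-U_5)+\cdots.$$

Let $z$ be either function. Expand its series into single steps, listing those in each bracket from left to right. A partial sum $z_i$ that stops in the bracket containing $U_m$ satisfies $\|z_i-z\|_\infty\le C2^{-m}$ and has total variation at most $m+1$. In particular, the steps are exactly the jumps $\Delta z$ of $z$.

Summing over the knots of $z_i$, we have

$$e^{z_i(t)}=1+\sum_{s\le t}e^{z_i(s-)}\big(e^{\Delta z(s)}-1\big).$$

Replacing $z_i(s-)$ by $z(s-)$ changes the right side by $O(m2^{-m})$ and turns the summands into jumps of $e^z$. So $e^z-1$ is the uniformly convergent sum of its jumps, in this order. There are $2^m$ jumps at level $m$, each of size $O(2^{-m})$. Hence $e^z\in\mathcal S_p$ for all $p>1$.

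By (1), the models $(\lambda,r)=(e^x,-1)$ and $(e^{x-t},0)$ are congruent. ∎

### 5.2 Sampling error

In this subsection, all models satisfy $|\log F'|\le C$ on $[0,1]$. This holds on $\mathcal C_K$, and on the event $A$ in the stable shift model.

**Lemma 1.** If the functions $\log F'$ of two models differ by $\Delta$, the total variation distance between their laws of $D$ is at most $C\sqrt n\,\|\Delta\|_2$.

*Proof.* The two functions $F$ differ uniformly by at most $C\|\Delta\|_2$. The densities $F'/F^2$ and the atoms $1/F(1)$ are bounded above and below. So the squared Hellinger distance for one observation is at most $C\|\Delta\|_2^2$. It is subadditive over observations, and bounds squared total variation up to a constant. ∎

Let $1/h$ be an integer, and call the intervals $I_k=((k-1)h,kh]$ *cells*. Define

$$\hat F(t)=\frac{N}{1+\#\{i:H_i>t\}}.$$

Let $Y_k$ and $\hat Y_k$ be the increments of $F$ and $\hat F$ over $I_k$, divided by $h$. Put $\nu_k=n\mathbf P(H_1\in I_k)\asymp nh$. The event $\Gamma=\{\hat F(1)\le2F(1)\}$ has probability $1-O(1/n)$.

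**Lemma 2.** Suppose that $h\ge cn^{-1/2}$.

(a) With probability $1-O(1/n)$, we have $\max_k|\hat Y_k/Y_k-1|\le C\sqrt{\log n/(nh)}$.

(b) On an extended probability space there are independent standard normal variables $Z_k$ such that

$$\hat Y_k/Y_k=1+Z_k/\sqrt{\nu_k}+e_k,\qquad \mathbf E[|e_k|;\Gamma]\le Cn^{-1/2}.$$

*Proof.* Let $n_k$ count the ages in $I_k$. Directly from the definitions,

$$\frac{\hat Y_k}{Y_k}=\frac{n_k}{\nu_k}Q_k,\qquad Q_k=\frac nN\,\frac{\hat F((k-1)h)\,\hat F(kh)}{F((k-1)h)\,F(kh)}.$$

Part (a) follows from Bernstein's inequality for $n_k$, a union bound, and the Dvoretzky–Kiefer–Wolfowitz inequality for $1/\hat F$.

For (b), the binomial variance gives $\mathbf E[(Q_k-1)^2;\Gamma]\le C/n$. By Cauchy–Schwarz, replacing $Q_k$ by 1 costs $O(n^{-1/2})$ in mean on $\Gamma$.

Extend the sequence $H_i$, and let $n_k'$ be the counts among its first $n'$ terms, where $n'$ is an independent Poisson variable with mean $n$. The $n_k'$ are independent Poisson variables with means $\nu_k$, and $\mathbf E|n_k-n_k'|\le\nu_k/\sqrt n$.

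The $L^1$ Berry–Esseen theorem bounds the Wasserstein distance from a standardized sum of $j$ i.i.d. variables to the standard normal by $j^{-1/2}$ times their standardized third absolute moment (Goldstein, 2010). Apply it to $n_k'$, written as a sum of $\lceil\nu_k\rceil$ Poisson variables. Quantile coupling, performed independently in each cell, gives

$$\mathbf E\big|(n_k'-\nu_k)/\sqrt{\nu_k}-Z_k\big|\le C/\sqrt{\nu_k}.$$

The resulting contribution to $e_k$ has mean absolute value at most $C/\nu_k\le Cn^{-1/2}$. ∎

### 5.3 Finitely many pieces

*Proof of Theorem 2, upper bound.* Take $h\asymp(\log n/n)^{1/3}$ and work on the event in Lemma 2(a). If $\lambda$ is constant in the interior of $I_k$, then

$$\log\hat Y_k=\log(\rho\lambda)+R(kh)+O(h). \tag{2}$$

Let $d_k=\log\hat Y_k-\log\hat Y_{k-1}$. Call $k$ *good* if $\lambda$ is constant in the interior of $I_{k-1}\cup I_k$. By (2), there is a constant $C_0$ with $|d_k|\le C_0h$ for all good $k$. Omitting any undefined terms, set

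$$\hat R(kh)=\sum_{j=2}^kd_j\,\mathbf 1\{|d_j|\le C_0h\}.$$

At most $2K$ indices are not good, and each contributes $O(h)$ to both $\hat R$ and $R$. The good indices form at most $2K+1$ runs. On each run the sum telescopes, and by (2) it equals the increment of $R$ up to $O(h)$. Therefore $\max_k|\hat R(kh)-R(kh)|\le CKh$.

On $I_k$, let $\hat\lambda$ be $\hat Y_ke^{-\hat R(kh)}/\rho$, truncated to $[\lambda_0e^{-B},\lambda_0e^B]$. Its error is $O(Kh)$ outside at most $K$ cells, so $\|\hat\lambda-\lambda\|_1\le CKh$. The same bound follows for $\hat\mu=\int_0^1\hat\lambda-\hat R(1)$. Both estimators are always bounded, which handles the exceptional event and gives the minimum with 1. ∎

For the lower bound we compare mixtures of Poisson processes.

**Lemma 3.** Let $a$ be a bounded intensity on a bounded interval, and write $\|u\|_a^2=\int u^2a$. Let $u_0,u_1>-1$ be random functions with bounded paths, such that

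$$\mathbf E\prod_{j=1}^ku_0(t_j)=\mathbf E\prod_{j=1}^ku_1(t_j)\quad\text{for all }k\le d\text{ and all }t_1,\dots,t_k.$$

The mixed Poisson processes with intensities $a(1+u_0)$ and $a(1+u_1)$ are within total variation distance $3\sum_{i=0}^1\mathbf E\|u_i\|_a^{d+1}$.

*Proof.* We may assume that the bound is finite. For fixed $u$, the likelihood ratio of intensity $a(1+u)$ against $a$ has the Wiener–Itô expansion

$$e^{-\int ua}\prod_{\text{points }x}(1+u(x))=\sum_{k\ge0}\frac{\mathsf I_k(u^{\otimes k})}{k!}.$$

Here each $\mathsf I_k$ is linear, and the terms are orthogonal with squared $L^2$ norms $\|u\|_a^{2k}/k!$ (Last and Penrose, 2011).

If $\|u\|_a\le1$, the sum over $k>d$ has $L^1$ norm at most $\sqrt e\,\|u\|_a^{d+1}$. Otherwise its norm is at most $1+\sqrt e\,\|u\|_a^d$, since the whole sum has $L^1$ norm 1. In both cases it is at most $3\|u\|_a^{d+1}$. The terms with $k\le d$ have the same average under the two laws of $u$, and cancel. ∎

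*Proof of Theorem 2, lower bound.* Put $\theta=\frac12\min\{1,B,L,\lambda_0e^{-B}\}$.

First suppose $K<(\log n)^2$. With $h=cn^{-1/3}$, compare $(\lambda,r)=(\lambda_0,0)$ and $(\lambda_0e^{-\theta h},\theta\mathbf 1_{[0,h)})$. Their functions $\log F'$ differ by at most $h$, and only on $[0,h]$. By Lemma 1, the laws of $D$ are within distance $1/2$ if $c$ is small. Both targets differ by order $h$, so $\mathcal R_{n,K}\ge cn^{-1/3}$, which suffices.

For $K\ge(\log n)^2$, set

$$m=\lceil\log n\rceil,\qquad h=n^{-1/3}(\log n)^{-3/2},\qquad M=\Big\lfloor\min\Big\{\frac K{\sqrt{\log n}},\frac1{2h}\Big\}\Big\rfloor.$$

We construct two priors whose targets differ by order $Mh$, which is the order of the claimed bound.

*Step 1: the priors.* Differentiating the Lagrange interpolation formula gives, for every polynomial $P$ of degree at most $2m$,

$$P'(1)=\frac1h\sum_{0<|j|\le m}c_j\big(P(1+jh)-P(1)\big),\qquad c_j=\frac{(-1)^{j+1}(m!)^2}{j\,(m-j)!\,(m+j)!}. \tag{3}$$

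Note that $|c_j|\le1/|j|$. Consider two Lévy processes started at zero. Process 0 has no drift, and jumps by $\log(1+jh)$ at rate $\theta\max\{c_j,0\}/h$. Process 1 has drift $\theta$, and makes the same jumps at rates $\theta\max\{-c_j,0\}/h$.

Taking $P(y)=y^k$ in (3) shows that their exponential moments of order $k$ agree at all times, for $k\le2m$. By independence of increments, $\mathbf E\prod_{j\le k}e^{z(t_j)}$ is the same for both processes whenever $k\le2m$.

Under prior $i\in\{0,1\}$, let $z$ be an independent copy of process $i$, restarted at zero, on each of the first $M$ intervals of length $h$. Let $z=0$ afterwards. Define

$$r=i\theta\mathbf 1_{[0,Mh)},\qquad\lambda=\lambda_0e^{z-R}.$$

The drift of $z$ cancels against $R$, so $\lambda$ is piecewise constant. Under both priors, $F'=\rho\lambda_0e^z$.

The number $J$ of jumps in one interval is Poisson with mean $O(\log m)$, and there $|z|\le2mh(1+J)$. Hence $\mathbf E\|z\|_\infty^2\le CM(mh\log m)^2\to0$. The expected number of pieces is $O(M\log m)=o(K)$. So each prior gives $\mathcal C_K$ probability tending to 1.

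On $(1/2,1]$, the speciation rate is $\lambda_0$ under prior 0 and $\lambda_0e^{-\theta Mh}$ under prior 1. With probability tending to 1, we have $\bar\mu\ge\lambda_0-\theta Mh/4$ under prior 0 and $\bar\mu\le\lambda_0-3\theta Mh/4$ under prior 1. Both targets are therefore separated by order $Mh$. It remains to show that the two marginal laws of $D$ are within total variation distance $o(1)$.

*Step 2: decoupling the intervals.* It suffices to treat a sample of Poisson size with mean $2n$, since it contains $n$ observations with probability tending to 1. Given $z$, this sample is a Poisson process with intensity $2n\rho\lambda_0e^z/F^2$ on $[0,1)$ and mass $2n/F(1)$ at 1.

The function $\bar F=\mathbf EF$ is the same under both priors. Independence across intervals gives

$$\sup_t\operatorname{Var}F(t)\le CMh^2(mh\log m)^2=o(1/n).$$

Replace $F$ by $\bar F$ in the intensity and in the mass at 1. The squared Hellinger distance between Poisson processes is at most the squared $L^2$ distance between the square roots of their intensities. Since $F,\bar F\ge1$, on $\{\|z\|_\infty\le1\}$ this is at most

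$$Cn\big(\|F-\bar F\|_2^2+|F(1)-\bar F(1)|^2\big).$$

Its expectation tends to zero, so the replacement changes each marginal law by $o(1)$.

*Step 3: comparing one interval.* After the replacement, the $M$ intervals are independent. The rest of the process is independent of them and has the same law under both priors. In each interval apply Lemma 3, with $a=2n\rho\lambda_0/\bar F^2$, $u=e^z-1$ and $d=2m$. We have

$$|u|\le2mh(1+J)e^{2mh(1+J)}.$$

Use $(1+J)^{d+1}\le(d+1)!\,e^{1+J}$, together with $2mh(d+1)\le1$ and $\mathbf Ee^{2(1+J)}\le C^m$. These give

$$\mathbf E\|u\|_a^{d+1}\le\big(Cm^2\sqrt{nh^3}\big)^{d+1}\le\big(C(\log n)^{-1/4}\big)^{2m+1}\le n^{-2}.$$

Summing over the $M\le1/h$ intervals shows that the distance is $o(1)$. An estimator with risk smaller than a sufficiently small multiple of $Mh$ would distinguish the priors, so $\mathcal R_{n,K}\ge cMh$. ∎

### 5.4 Stable shifts

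Put $q=\lceil\beta\rceil+1$ and $m=\lceil2/\alpha\rceil$. Define $h$ and $\delta$ by

$$1/h=q(2m+1)\lceil n^{\alpha/(2+\alpha)}\rceil,\qquad\delta=h^{1/\alpha}.$$

We will repeatedly use

$$nh\asymp\delta^{-2},\qquad\delta\sqrt h\asymp n^{-1/2},\qquad h/\delta^2\asymp nh^2\asymp n_*. \tag{4}$$

Since $\mathbf P(A)>0$ is fixed, we may draw $X$ without conditioning and count errors only on $A$. We do so from now on. The formula for $F$ defines a law for $D$ on every path.

#### 5.4.1 The estimator

For $\alpha=2$ the upper bounds are trivial, because the targets are bounded on $A$. Assume $\alpha<2$, along with the hypotheses of Theorem 3.

Partition the cells into *groups* of $q$ consecutive cells, and the groups into *blocks* of $2m+1$ consecutive groups. For a group $J$ in a block $[s,s']$, let $\pi_J$ be the polynomial of degree at most $q$ that interpolates $\hat F$ at the $q+1$ grid points of $J$. Define

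$$T_J=\log\pi_J'(s')-\log\pi_J'(s)$$

if both logarithms exist and their difference lies in $[-1,1]$. Otherwise put $T_J=0$. Let $T$ be the median of the $2m+1$ values $T_J$. At a block endpoint $s$, let $\hat R(s)$ be the sum of the medians of all blocks in $[0,s]$.

On $A$, apply Lemma 2(b) conditionally on $X$. Off $A$, let the $Z_k$ be fresh standard normal variables. The $Z_k$ are then independent of each other and of $X$.

**Proposition 1.** For each block $[s,s']$ there is a random variable $\xi$, determined by $X$ on $[0,s']$ and the $Z_k$ of the block, with the following properties.

1. It has mean zero given $X$ on $[0,s]$ and the $Z_k$ of earlier blocks, and $\mathbf E\xi^2\le C\delta^2$.
2. $\mathbf E\big[\,|T-(R(s')-R(s))-\xi|\,;A\cap\Gamma\big]\le Cn^{-1/2}$.

*Proof. Step 1: sizes of the errors.* Write $\operatorname{osc}$ for supremum minus infimum, and define

$$V_J=\operatorname{osc}_JX+\delta\sum_{I_k\subset J}|Z_k|,\qquad\Theta=\min\{\operatorname{osc}_{[s,s']}X,\,2B\},$$

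where $\operatorname{osc}_J$ includes both endpoints of $J$. The $V_J$ are independent. Scaling, Lévy's maximal inequality and the tail of the stable law give

$$\mathbf P(V_J>x)+\mathbf P(\Theta>x)\le C(\delta/x)^\alpha\qquad(x>0). \tag{5}$$

Integrating up to $2B$ yields $\mathbf E\Theta^2\le Ch$.

If $\alpha\ge2/3$, then $\alpha\ge1-\alpha/2$, so (5) also holds with exponent $1-\alpha/2$. In that case $h\,\mathbf E\Theta\le Ch\delta^{1-\alpha/2}=C\delta\sqrt h$.

Collect the small errors of the block in

$$\varepsilon=n^{-1/2}+\kappa h\Theta+\sum_{I_k\subset[s,s']}\big(|e_k|+\delta|Z_k|(\Theta+h)\big).$$

The preceding bounds, Lemma 2 and (4) show that

$$\mathbf E[\varepsilon;A\cap\Gamma]\le Cn^{-1/2}. \tag{6}$$

*Step 2: linearizing one group.* Put $\bar\lambda=\lambda_0e^{\min\{X,B\}}$. For $x$ in the block, define

$$u(x)=\exp\Big(\kappa\bar\lambda(s)(x-s)-\int_s^xg\Big),\qquad\sigma=\min\{(nhf(s))^{-1/2},\,C_1\delta\}.$$

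Here $f(s)=\rho\lambda(s)e^{R(s)}/F(s)^2$, and $C_1$ is large enough that the truncation has no effect on $A$. Both $u$ and $\sigma$ are determined by $X$ on $[0,s]$. The function $u$ has bounded $C^{\beta+1}$ norm and equals $1+O(h)$. On $A$,

$$R(x)-R(s)=\log u(x)+O(\kappa h\Theta),\qquad\nu_k^{-1/2}=\sigma+O(\delta(\Theta+h)).$$

Let $J$ have left endpoint $a$, and write $\langle\cdot\rangle_k$ for the average over $I_k$. Suppose that $A$ occurs and $V_J+\varepsilon\le c_0$, for a small constant $c_0$. By (1) and Lemma 2(b), each cell of $J$ satisfies

$$\frac{\hat Y_k}{\rho\lambda(a)e^{R(s)}}=\big\langle u\,\big(1+X-X(a)+\sigma Z_k\big)\big\rangle_k+O(V_J^2+\varepsilon).$$

The derivative $\pi_J'$ is the polynomial of degree at most $q-1$ with cell averages $\hat Y_k$. Thus $\pi_J'(x)=\sum_{I_k\subset J}\omega_k(x)\hat Y_k$, with deterministic weights that are bounded on the block, by scaling.

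These weights reproduce polynomials of degree at most $q-1=\lceil\beta\rceil$. Taylor's theorem gives

$$\sum_k\omega_k(x)\langle u\rangle_k=u(x)+O(h^{\beta+1}).$$

The hypothesis on $\beta$ says that $h^{\beta+1}\le\delta\sqrt h$, so this error is $O(\varepsilon)$. Therefore

$$\pi_J'(x)=\rho\lambda(a)e^{R(s)}u(x)\big\{1+\zeta_J(x)+O(V_J^2+\varepsilon)\big\}, \tag{7}$$

where

$$\zeta_J(x)=\frac1{u(x)}\sum_{I_k\subset J}\omega_k(x)\big\langle u\,\big(X-X(a)+\sigma Z_k\big)\big\rangle_k.$$

Set $\xi_J=\zeta_J(s')-\zeta_J(s)$. This variable is defined on the whole probability space and satisfies $|\xi_J|\le CV_J$. Taking logarithms in (7) gives

$$|T_J-(R(s')-R(s))-\xi_J|\le C\min\{V_J,V_J^2\}+C\varepsilon. \tag{8}$$

Inequality (8) also holds on $A$ when $V_J+\varepsilon>c_0$, because its left side is at most $C(1+V_J)$.

*Step 3: taking the median.* Define $\xi=\operatorname{med}_J\xi_J$. Given $X$ on $[0,s]$, this is an odd function of the increments of $X$ in the block and the block's $Z_k$. These inputs are jointly symmetric and independent of the past.

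Moreover $|\xi|\le C\operatorname{med}_JV_J$. By (5),

$$\mathbf P(\operatorname{med}_JV_J>x)\le C(\delta/x)^{\alpha(m+1)}.$$

Since $\alpha(m+1)>2$, we obtain $\mathbf E\xi^2\le C\delta^2$. Symmetry now proves property 1.

By (8), we can write

$$T_J-(R(s')-R(s))=\xi_J+\eta_J+O(\varepsilon),\qquad|\eta_J|\le C\min\{V_J,V_J^2\}.$$

A median moves by at most the largest change in its arguments. Also, both $\operatorname{med}(\xi_J+\eta_J)$ and $\operatorname{med}\xi_J$ are $O(\operatorname{med}V_J)$. Hence

$$|T-(R(s')-R(s))-\xi|\le C\varepsilon+CU,\qquad U=\min\{\max_JV_J^2,\ \operatorname{med}_JV_J\}.$$

If $U>y$, then one group has $V_J>\sqrt y$ and at least $m$ other groups have $V_J>y$. Independence and (5) give

$$\mathbf EU\le C\int_0^\infty\delta^\alpha y^{-\alpha/2}\min\{1,(\delta/y)^{\alpha m}\}\,dy\le C\delta^{1+\alpha/2}=C\delta\sqrt h.$$

Together with (4) and (6), this proves property 2. ∎

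*Proof of Theorem 3, upper bounds.* The variables $\xi$ of successive blocks are martingale differences. Consider any run of blocks of total length $v$. By Proposition 1, the increment of $\hat R-R$ over the run has mean absolute value, on $A\cap\Gamma$, at most

$$C\big(\delta\sqrt{v/h}+(v/h)n^{-1/2}\big)\le C\sqrt{v/n_*}. \tag{9}$$

Doob's inequality likewise gives

$$\max_s|\hat R(s)-R(s)|=O_P(n_*^{-1/2}), \tag{10}$$

where the maximum is over block endpoints. Here and below, $O_P$ bounds are on $A$ and are uniform in $g$.

Let $s$ be the left endpoint of the block containing $t$, and let $J$ be its first group. Define

$$\hat\lambda(t)=\pi_J'(s)e^{-\hat R(s)}/\rho.$$

By (5)–(7), $\pi_J'(s)=\rho\lambda(s)e^{R(s)}(1+O_P(\delta))$. Also $X(t)-X(s)=O_P(\delta)$. Since $\delta\le Cn_*^{-1/2}$, equation (10) gives $\hat\lambda(t)-\lambda(t)=O_P(n_*^{-1/2})$.

To estimate $g$, write $G(x)=\int_0^xg=\kappa\Lambda(x)-R(x)$, where

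$$\Lambda(x)=\int_0^x\lambda=\rho^{-1}\int_0^xe^{-R}\,dF.$$

When $\kappa>0$, define $\hat\Lambda$ by summing $\rho^{-1}e^{-\hat R(a)}(\hat F(a')-\hat F(a))$ over blocks $[a,a']$. By (10) and $\|\hat F-F\|_\infty=O_P(n^{-1/2})$, the largest error in any one summand is

$$O_P(hn_*^{-1/2}+n^{-1/2}+h^2)=O_P(n^{-1/2}).$$

The last step uses $\alpha\ge2/3$. Over a run of length $v$, these errors add to $O_P(vn_*^{-1/2})$. So for every allowed $\kappa$, by (9), the increment of $\hat G=\kappa\hat\Lambda-\hat R$ over such a run has error $O_P(\sqrt{v/n_*})$.

Choose $v\asymp n_*^{-1/(2\beta+1)}$ to be a multiple of the block length. This is possible because $n_*^{-1}\asymp h^{2/\alpha-1}\ge h^{2\beta}$. Interpolate $\hat G$ at $s,s+v,\dots,s+(q-1)v$ by a polynomial of degree at most $q-1$, and let $\hat g(t)$ be its derivative at $t$.

This is a linear combination of $q-1$ increments of $\hat G$, with weights $O(1/v)$. Since $G$ has bounded $C^{\beta+1}$ norm,

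$$\hat g(t)-g(t)=O(v^\beta)+O_P\big((n_*v)^{-1/2}\big)=O_P\big(n_*^{-\beta/(2\beta+1)}\big).$$

The estimator $\hat\mu(t)=(1-\kappa)\hat\lambda(t)+\hat g(t)$ has the same rate. ∎

#### 5.4.2 Lower bounds

Now allow any $\alpha\in(0,2]$, $\beta>0$ and $\kappa\in[0,1]$. A change in $g$ can be offset exactly by an absolutely continuous change in $X$. We approximate that change by one that barely alters the law of $X$.

**Proposition 2.** Let $\varphi\ge0$ be bounded, with $\|\varphi\|_1\le1$. There is a process $w$, defined jointly with $X$, with the following properties.

1. $0\le w\le\|\varphi\|_1$, and $w(x)\ge c\int_0^{x-2h}\varphi$ for $x\ge2h$.
2. The laws of $X$ and $X+w$ are within total variation distance $C\sqrt{n_*}\,\|\varphi\|_2$.
3. Given $(X,w)$, on $A$, the laws of $D$ under $(X,g_0)$ and $(X+w,g_0+\varphi)$ are within distance $C\sqrt{n_*}\,\|\varphi\|_2$.

*Proof.* With $\bar\lambda=\lambda_0e^{\min\{X,B\}}$, let $y$ solve

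$$y'=\varphi-\kappa\bar\lambda\,(e^y-1),\qquad y(0)=0,$$

and put $y=0$ at negative times. The value $y(x)$ depends only on $X$ up to time $x$. By comparison, $0\le y\le\|\varphi\|_1$. Then $y'\ge\varphi-Cy$, which gives $y(x)\ge c\int_0^x\varphi$. Also $|y'|\le\psi$, where $\psi=\varphi+C\|\varphi\|_1$ is deterministic and $\|\psi\|_2\le C\|\varphi\|_2$.

Represent $X(x)=W(S(x))$, where $W$ is standard Brownian motion and $S$ is an independent subordinator with $\mathbf Ee^{-uS(x)}=e^{-cxu^{\alpha/2}}$ (Sato, 1999, Section 30). For $\alpha=2$, $S$ is linear. In every case $S$ is strictly increasing, and

$$\mathbf E\frac1{S(h)}=\int_0^\infty e^{-chu^{\alpha/2}}\,du=C\delta^{-2}.$$

Let $S_k=S(kh)$ and $a_k=y((k-1)h)-y((k-2)h)$. Put $w(0)=0$ and

$$w(x)=y((k-2)h)+a_k\frac{S(x)-S_{k-1}}{S_k-S_{k-1}}\qquad(x\in I_k).$$

On $I_k$, this lies between $y((k-2)h)$ and $y((k-1)h)$, which proves property 1. Cauchy–Schwarz on each cell and its predecessor gives

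$$a_k^2\le h\int_{I_{k-1}}\psi^2,\qquad\|w-y\|_2\le2h\|\psi\|_2, \tag{11}$$

where $I_0$ is taken to be empty.

Condition on $S$. Then $X+w=\tilde W\circ S$, where $\tilde W$ is $W$ with drift $a_k/(S_k-S_{k-1})$ added on $(S_{k-1},S_k]$. This drift is bounded given $S$. It is predictable, since $a_k$ depends only on $W$ up to time $S_{k-1}$.

By Girsanov's theorem, the relative entropy of the law of $\tilde W$ with respect to Wiener measure is at most half the expected integral of the squared drift. Averaging over $S$ and using (11), this is at most

$$\frac12\sum_k\mathbf E\frac{a_k^2}{S_k-S_{k-1}}\le Ch\delta^{-2}\|\psi\|_2^2\le Cn_*\|\varphi\|_2^2.$$

Pinsker's and Jensen's inequalities prove property 2.

On $A$ we have $\bar\lambda=\lambda$. By (1) and the equation for $y$, the two functions $\log F'$ differ by

$$\Delta(x)=w(x)+\kappa\int_0^x\lambda(e^w-1)-\int_0^x\varphi=w(x)-y(x)+\kappa\int_0^x\lambda(e^w-e^y).$$

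Thus $\|\Delta\|_2\le Ch\|\varphi\|_2$ by (11). Lemma 1 and $nh^2\asymp n_*$ prove property 3. ∎

*Proof of Theorem 3, lower bounds.* Let $A'=\{\sup|X|\le B/2\}$, which has positive probability. Suppose that $g_1=g_0+\varphi$ lies in the Hölder ball, with $\varphi\ge0$ and $\|\varphi\|_1\le\min\{1,B/2\}$. On $A'$, both $X$ and $X+w$ satisfy the constraint defining $A$.

Suppose also that $|\vartheta(X+w,g_1)-\vartheta(X,g_0)|>2\epsilon$ on $A'$. For a given estimator, let $p_i$ be the probability under $g_i$ that $A$ occurs and the error exceeds $\epsilon$.

In computing $p_1$, first replace $X$ by $X+w$, using property 2. Then restrict to $A'$, and replace the data by data drawn from $(X,g_0)$, using property 3. Both errors are now evaluated on the same data, and no estimate is within $\epsilon$ of both targets. Therefore

$$p_0+p_1\ge\mathbf P(A')-C\sqrt{n_*}\,\|\varphi\|_2. \tag{12}$$

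Conditioning on $A$ only increases these probabilities.

For $\vartheta=\lambda(t)$, take $\varphi\equiv c_1n_*^{-1/2}$. By property 1, the targets differ by at least a constant multiple of $n_*^{-1/2}$. If $c_1$ is small, all the conditions above hold, and the right side of (12) is at least $\mathbf P(A')/2$.

For $\vartheta=\mu(t)$, fix a smooth, compactly supported function $\chi\ge0$ with $\chi(0)=1$. Take

$$\varphi(x)=c_1v^\beta\chi\big((x-t)/v\big),\qquad v=n_*^{-1/(2\beta+1)}.$$

Then $\|\varphi\|_{C^\beta}\le Cc_1$ and $\sqrt{n_*}\,\|\varphi\|_2\le Cc_1$. The targets differ by

$$(1-\kappa)\lambda(t)\big(e^{w(t)}-1\big)+\varphi(t)\ge c_1n_*^{-\beta/(2\beta+1)}.$$

For small $c_1$, the right side of (12) is again at least $\mathbf P(A')/2$. ∎

## References

A. Brouste and H. Masuda. Efficient estimation of stable Lévy process with symmetric jumps. arXiv:1805.08926, 2018.

T. Dieselhorst and T. Stadler. Information on hidden birth events restores identifiability in phylodynamic inference. arXiv:2604.17926, 2026.

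L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4):1672–1689, 2010.

B. T. Kopperud, A. F. Magee, and S. Höhna. Rapidly changing speciation and extinction rates can be inferred in spite of nonidentifiability. *Proceedings of the National Academy of Sciences*, 120(7):e2208851120, 2023.

O. M. Kulyk and H. Masuda. LAD estimation of locally stable SDE. arXiv:2603.28564, 2026.

A. Lambert and T. Stadler. Birth–death models and coalescent point processes: the shape and probability of reconstructed phylogenies. *Theoretical Population Biology*, 90:113–128, 2013.

G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150:663–690, 2011.

B. Legried and J. Terhorst. A class of identifiable phylogenetic birth–death models. *Proceedings of the National Academy of Sciences*, 119(35):e2119513119, 2022a.

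B. Legried and J. Terhorst. Identifiability and inference of phylogenetic birth-death models. *bioRxiv*, doi:10.1101/2022.08.26.505438, 2022b.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

S. Louca and M. W. Pennell. Extant timetrees are consistent with a myriad of diversification histories. *Nature*, 580:502–505, 2020.

A. F. Magee, S. Höhna, T. I. Vasylyeva, A. D. Leaché, and V. N. Minin. Locally adaptive Bayesian birth-death model successfully detects slow and rapid rate shifts. *PLoS Computational Biology*, 16(10):e1007999, 2020.

H. Masuda. Parametric estimation of Lévy processes. In *Lévy Matters IV*. Springer, 2015. arXiv:1409.0292.

F. Pein. Change-point regression with a smooth additive disturbance. arXiv:2112.03878, 2021.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
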